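# Stopping Times with Guaranteed Coverage for Stochastic Approximation: The Cube-Root Term in the Expected Sample Size

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Robbins and Monro [16] introduced stochastic approximation in order to locate the root $\theta$ of an unknown regression function $M(x)=EY(x)$, when $Y(x)$ can be observed at points chosen by the experimenter. Sielken [17] supplied a stopping time for their procedure (RM). If $M$ has a positive slope $\alpha_1$ at $\theta$ and certain other conditions hold, his interval of length $2d$ has coverage probability tending to $1-2\gamma$ as $d\to0$, and his sample size is asymptotic to an explicit multiple of $d^{-2}$. Further results of this kind are due to McLeish [12], Stroup and Braun [18], Yin [20], Glynn and Whitt [8], and Blanchet, Glynn and Yang [3]. They concern limiting coverage, and do not guarantee it at the value of $d$ actually used.

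Guaranteed coverage goes back to Farrell [6]. Yu, Banerjee and Ritov [21] obtain it by bisection under a known sub-Gaussian bound, with rates optimal up to logarithmic factors. Aolaritei, Lévy, Bach and Jordan [1] obtain it for stochastic gradient descent with a known strong convexity constant.

For finitely many design points and normal errors, Garivier, Ménard and Rossi [7] find the least expected sample size to first order in $L=\log(1/\gamma)$. Applied to the points $\theta\pm d$ with error variance $\sigma^2$, their formula (16) gives $4\sigma^2L/(\alpha_1d)^2$. Second-order theory exists for finitely many hypotheses (Keener [10]). For composite problems, Degenne and Serré [5] prove general first-order results and list the next term as an open question.

This paper determines that term for Sielken's problem. Suppose that a bound on the $q$-th absolute moment of the errors is known, for some $q\ge2$. We construct a rule whose coverage is at least $1-2\gamma$ for every $d$ and every $M$ which changes sign only at $\theta$. If also $M'(\theta)=\alpha_1>0$, the error variance is positive and continuous at $\theta$, and $q>2$, its number of observations $N$ satisfies

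$$\limsup_{d\to0}\frac{\alpha_1^2d^2}{\sigma^2}\,EN\le 4L+\kappa\,(96L)^{1/3}+o(L^{1/3})\qquad(\gamma\to0). \tag{1.1}$$

Here $\kappa$ is a positive universal constant, the Bayes risk of an open-ended test for the sign of a Brownian drift. No rule with the same coverage guarantee can improve either the constant $4$ or the constant $\kappa$: for linear $M$ and normal errors strictly within the moment bound, the reverse inequality holds at almost every $\theta$. A corresponding expansion is proved for $q=2$.

Unlike Sielken, we need the moment bound to be known; compare Bahadur and Savage [2]. We do not determine the exact optimum at a fixed $\gamma$, nor a closed form for $\kappa$.

## 2. Notation

A *model* is a Markov kernel giving the law of $Y(x)$ for each real $x$. Given the past, an observation at $x$ has this law. The target level is taken to be zero, and $Z(x)=Y(x)-M(x)$. The numbers $q\ge2$ and $\tau>0$ are known. We use the following conditions.

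C1: $(x-\theta)M(x)>0$ for all $x\ne\theta$.

C2: $E|Z(x)|^q\le\tau^q$ for all $x$.

C3: $M(\theta)=0$ and $M'(\theta)=\alpha_1>0$.

C4: $EZ(x)^2\to EZ(\theta)^2=\sigma^2>0$ as $x\to\theta$, and
$$\lim_{B\to\infty}\lim_{b\to0}\sup_{|x-\theta|\le b}E[Z(x)^2;\,|Z(x)|>B]=0 .$$

For $q=2$ and a suitable $\tau$, these all follow from the conditions of [17]. Throughout, $0<\gamma<\frac12$ and

$$v=\begin{cases}\sigma^2,&q>2,\\(\sigma^2+\tau^2)/2,&q=2,\end{cases}\qquad \rho=\frac{\sigma^2}{v}\le1,\qquad n_0=\frac{v}{\alpha_1^2d^2}. \tag{2.1}$$

A *rule* chooses its points sequentially, possibly with randomization, stops after $N$ observations, and reports $\hat\theta$. It is *valid* for $(d,\gamma)$ if $P(N<\infty,\ |\hat\theta-\theta|>d)\le2\gamma$ in every model satisfying C1 and C2.

Let $W$ be standard Brownian motion and let $\nu$ be a stopping time for $X(t)=\mu t+W(t)$. An *error* occurs if $\nu<\infty$ and $\mu<0$, or if $\nu=\infty$ and $\mu>0$. Define

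$$\kappa=\inf_\nu\int_{-\infty}^{\infty}\big\{E_\mu[\nu;\,\nu<\infty]+|\mu|\,P_\mu(\text{error})\big\}\,d\mu . \tag{2.2}$$

This is a variant of Chernoff's testing problem [4], in which sampling is paid for only if it ends.

The letter $C$ denotes absolute constants. The constants $C_n$ and $C_\eta$ depend only on their subscripts.

## 3. A Bounded Length Confidence Interval with Guaranteed Coverage

The procedure is motivated by a conflict. Under C1, an observation at $x$ is evidence for $\theta\le\hat\theta+d$ only if $x\le\hat\theta+d$, and it is most useful when $x$ is close to that endpoint. This favors fixing $\hat\theta$ early, while accurate centering favors fixing it late. We let a provisional center increase to its final value according to a schedule derived from (2.2).

*The schedule.* Fix an integer $n\ge1$, and put $t_j=j/n$ and $m=n^2$. Define $U_m(y)=(y-t_{m-1})_+$ and, for $1\le j<m$,

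$$U_j(y)=\max\Big\{y-t_{j-1},\ EU_{j+1}\big(y+(t_j^{-1}-t_{j+1}^{-1})^{1/2}W(1)\big)\Big\}. \tag{3.1}$$

By backward induction, $U_j$ is nonnegative, nondecreasing and 1-Lipschitz, and it equals $y-t_{j-1}$ exactly on a half-line $[y_j,\infty)$. Indeed, the second entry in (3.1) minus the first is nonincreasing, with limits $+\infty$ and $-1/n$.

For an integer $K\ge0$, let $p_0<\dots<p_k=n$ be the times
$$4^{-K}/n,\ \dots,\ 4^{-1}/n,\ t_1,\ \dots,\ t_m .$$
Put $\beta_i=p_i^{-2/3}$ if $p_i<t_1$, and $\beta_i=y_j$ if $p_i=t_j$. Write $\Delta p_i=p_i-p_{i-1}$, with $p_{-1}=0$.

The procedure uses $\ell=\log(2/\gamma)$ and $K=\lceil\log\ell\rceil$. The integer $n$ depends only on $\gamma$ and is chosen at the end of Section 4.

*Estimates of $M$.* For $\delta\le\frac12$, a $(\zeta,\delta)$-estimate of $M(x)$ is a median of independent means of $\lceil4\tau^2/\zeta^2\rceil$ observations at $x$, as in [13]. The number of means is the least odd integer not below $8\log(1/\delta)$. By the inequalities of Chebyshev and Hoeffding, its error exceeds $\zeta$ with probability at most $\delta$. It *declares* the sign of $M(x)$ to be its own sign if its absolute value exceeds $\zeta$.

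*The grid search $(b,\delta)$.* At stage $j=1,2,\dots$, compute a $(2^{-j},32^{-j}\delta)$-estimate at each point $ib/2$ with $|i|\le2^j$. Stop when a stage declares $M(x)<0<M(x')$ for two points with $x<x'\le x+2b$, and report their midpoint.

*Test factors.* For $\lambda>0$ put

$$f_\lambda(y)=\frac{(1+\lambda y)_+}{1+\lambda^q\tau^q}\quad(q>2),\qquad f_\lambda(y)=\frac{(1+\lambda y/2)_+^2}{1+\lambda^2\tau^2/4}\quad(q=2). \tag{3.2}$$

Testing by products of such factors is standard [14]. A similar correction for a known higher moment is used in [15].

We may assume $d\le\frac12$, since a rule for $d=\frac12$ serves for larger $d$. Put $b=d^{1/2}$ and $j_d=\lceil(\log d)^2\rceil$. Every part of the procedure takes fresh observations.

**Step 1.** Let $x_0$ be the result of the grid search $(b,e^{-j_d})$. Compute $(d^{3/4},e^{-j_d})$-estimates $\hat M_\pm$ of $M(x_0\pm b)$, and put
$$\hat\alpha=\max\{d,\ (\hat M_+-\hat M_-)/(2b)\}.$$
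Let $\hat\sigma^2$ be the median of $8j_d+1$ means of $\lceil1/d\rceil$ squared observations at $x_0$, truncated to $[d\tau^2,\tau^2]$. Define $\hat v$ from $\hat\sigma^2$ as in (2.1), and set
$$\hat n=\hat v/(\hat\alpha d)^2,\qquad\lambda=\hat\alpha d/\hat v,\qquad\hat\varepsilon=\{\hat\sigma^2/(12\hat v\ell)\}^{1/3}.$$
An *RM run* will mean $\lceil200\tau^2/(\hat\alpha d)^2\rceil$ steps of
$$z_1=x_0,\qquad z_{i+1}=\text{the projection of } z_i-\frac{2Y(z_i)}{\hat\alpha(i+2)}\text{ on }[x_0-b,\,x_0+b].$$

**Step 2.** Take groups $i=0,\dots,k$ of $\lceil12\ell\hat\varepsilon\hat n\,\Delta p_i\rceil$ observations, at points $x^{(i)}$ and with means $\bar Y_i$. The point $x^{(0)}$ is the result of an RM run. The later points are defined by

$$\theta_i=\frac1{p_i}\sum_{j=0}^i\Delta p_j\Big(x^{(j)}-\frac{\bar Y_j}{\hat\alpha}\Big),\qquad c_i=\max_{j\le i}(\theta_j-\hat\varepsilon d\beta_j),\qquad x^{(i+1)}=c_i+d. \tag{3.3}$$

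Put $c=c_k$, and let $\hat e$ be $(c-\theta_k)/d$ truncated to $[-\frac14,\frac14]$.

**Step 3.** Start $\Pi^+$ at the product of $f_\lambda(Y)$ over the observations in groups $1,\dots,k$. Take groups of $\lceil\hat n\rceil$ observations at $c+d$, multiplying $\Pi^+$ by $f_{(1+\hat e)\lambda}(Y)$ for each observation. Continue until $\Pi^+\ge2/\gamma$ at the end of one of these groups, or until $\lceil8\ell\rceil$ of them have been used.

Do the same at $c-d$, with a product $\Pi^-$ which starts at $1$ and has factors $f_{(1-\hat e)\lambda}(-Y)$. If both products have reached $2/\gamma$, stop and report $c$.

**Step 4.** Otherwise, for $j=1,\dots,j_d$, make an RM run, with result $z$, and compute $(\hat\alpha d/8,\,2^{-j-2}\gamma)$-estimates at $z\pm d$. Stop and report $z$ as soon as they declare $M(z-d)<0<M(z+d)$. If this never happens, report the result of the grid search $(d,\gamma/2)$.

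Let $N_{d,\gamma}$ be the total number of observations and $\hat\theta_{d,\gamma}$ the reported point. The first two theorems describe this rule.

**Theorem 1.** *If C1 and C2 hold, then for every $d>0$ and every $\gamma\in(0,\frac12)$ we have $EN_{d,\gamma}<\infty$ and*
$$P(|\hat\theta_{d,\gamma}-\theta|\le d)\ge1-2\gamma .$$

**Theorem 2.** *There is a finite function $r(\gamma)$ of $\gamma$ alone, with $r(\gamma)=o(L^{1/3})$ as $\gamma\to0$, such that under C1–C4*

$$\limsup_{d\to0}\alpha_1^2d^2EN_{d,\gamma}\le4vL+\kappa\,(96\,v\sigma^4L)^{1/3}+\tau^2r(\gamma). \tag{3.4}$$

*Moreover, $0<\kappa<\infty$.*

The next two theorems concern an arbitrary family of rules, one for each $d$, which are valid for $(d,\gamma)$. These rules may depend on $\alpha_1$ and $\sigma$.

**Theorem 3.** *In every model satisfying C1–C4 and $\sup_xE|Z(x)|^q<\tau^q$, every valid family has*
$$\liminf_{d\to0}\alpha_1^2d^2EN\ge4vL-Cv\log(L+2).$$

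**Theorem 4.** *Let $Y(x)=\alpha_1(x-\theta)+Z$, where $\alpha_1>0$ and $Z$ is normal with mean zero, variance $\sigma^2>0$ and $E|Z|^q<\tau^q$. For each $\kappa'<\kappa$ there is $\gamma_0>0$ such that, if $\gamma<\gamma_0$, every valid family satisfies*

$$\limsup_{d\to0}\alpha_1^2d^2E_\theta N\ge4vL+\kappa'\,(96\,v\sigma^4L)^{1/3} \tag{3.5}$$

*for Lebesgue almost every $\theta$.*

## 4. Proofs of Theorems 1 and 2

We first relate the schedule to $\kappa$. Put

$$G_i=\max_{j\le i}\Big\{\frac{W(p_j)}{p_j}-\beta_j\Big\},\qquad G=G_k,\qquad\mathcal R_{n,K}=E\Big[\sum_{i=1}^k\Delta p_i(G-G_{i-1})+\frac{G^2}2\Big].$$

We also need a discrete form of (2.2). Call a sequence $Y_1,\dots,Y_{m+1}$, adapted to a filtration $(\mathcal F_j)$, an *$n$-chain* if $Y_{j+1}-Y_j$ is independent of $\mathcal F_j$ and centered normal, with variance $t_j^{-1}-t_{j+1}^{-1}$ for $j<m$ and $t_m^{-1}$ for $j=m$. Write $\mu=Y_{m+1}$. A stopping index $J\in\{1,\dots,m+1,\infty\}$ incurs the loss

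$$t_{J-1}1_{\{J<\infty\}}+|\mu|1_{\{\text{error}\}}=\mu_+-(\mu-t_{J-1})1_{\{J<\infty\}}. \tag{4.1}$$

By backward induction, the least expected loss given $\mathcal F_1$ is a function of $Y_1$ which does not depend on the filtration. Let $\kappa_n$ be the integral of this function over the real line.

**Lemma 1.** *We have $0<\kappa<\infty$. As $n\to\infty$, $\kappa_n\to\kappa$ and $\sup_K\mathcal R_{n,K}\le\kappa+o(1)$. Also, for all $K$,*

$$\|G\|_4+\sum_{i=1}^k\Delta p_i\|G_{i-1}\|_4\le C_n. \tag{4.2}$$

*Proof.* Under the measure $P_\mu\,d\mu$, the variable $X(t_1)/t_1$ has Lebesgue distribution. Given its value, the variables $X(t_j)/t_j$ followed by $\mu$ form an $n$-chain. Here $\mathcal F_j$ is generated by the path up to $t_j$ for $j\le m$, and $\mathcal F_{m+1}$ contains all events.

Given $\nu$, let $J$ be the least $j\le m$ with $\nu\le t_j$. Let $J=m+1$ if $n<\nu<\infty$, and $J=\infty$ if $\nu=\infty$. Then $t_{J-1}\le\nu$ when $\nu$ is finite, so $\kappa_n\le\kappa$. In particular,
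$$\kappa\ge\kappa_1=\int\min\big\{E(y+W(1))_-,\ E\min[(y+W(1))_+,1]\big\}\,dy>0 .$$

If $J=m+1$ is forbidden, (4.1) leads to the recursion (3.1), so it is optimal to stop at the first $j$ with $Y_j\ge y_j$. Under $P_\mu$, this test stops by time $p_i$ of the schedule with $K=0$ exactly when $-\mu\le G_i$. Integration in $\mu$ shows that its integrated loss is $\mathcal R_{n,0}$, which is finite.

Allowing $J=m+1$ raises $U_m(y)$ by at most $E(y-n+n^{-1/2}W(1))_+-(y-n)_+$. This function is nonnegative and has integral $1/(2n)$. The recursion does not increase the integral of the difference. Therefore

$$\mathcal R_{n,0}-\frac1{2n}\le\kappa_n\le\kappa. \tag{4.3}$$

Now let $s_i=4^{-i}/n$ and $F=\sup_{i\ge1}(W(s_i)/s_i-s_i^{-2/3})_+$. Then
$$EF^4\le\sum_is_i^{-2}E(W(1)-s_i^{-1/6})_+^4,$$
which is finite and tends to zero as $n\to\infty$.

Let $G^*$ be the value of $G$ for $K=0$. For any $K$ we have $G^*\le G\le\max(G^*,F)$, so $G^2\le G^{*2}+F^2$. Adding the early times does not increase the differences $G-G_{i-1}$ with $p_{i-1}\ge t_1$. The term of $\mathcal R_{n,K}$ belonging to the interval $[s_i,4s_i]$ is at most $3s_i(E|G|+s_i^{-2/3})$. Hence

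$$\mathcal R_{n,K}\le\mathcal R_{n,0}+\tfrac12EF^2+n^{-1}(2\mathcal R_{n,0}+EF^2)^{1/2}+6n^{-1/3}. \tag{4.4}$$

The same bound holds when all the times $s_i$ are included. Since $W(s_i)/s_i-s_i^{-2/3}\to-\infty$ almost surely, we may then stop at the first scheduled time at which $X(t)/t$ reaches its threshold. For this test, the integral in (2.2) is the left side of (4.4). Thus $\kappa$ is at most the right side of (4.4), and is finite. The limit statements follow from this, (4.3) and (4.4).

Finally, (4.2) follows from $|G|\le|G^*|+F$ and $|G_i|\le|G|+|W(p_i)|/p_i+|\beta_i|$. ∎

**Lemma 2.** *Under C1 and C2, the grid search $(b,\delta)$ has finite expected sample size, and it misses $\theta$ by more than $b$ with probability at most $\delta$. If C3 also holds, its expected sample size is $O(b^{-3}\log(1/(b\delta)))$ as $b\to0$, uniformly in $\delta\le\frac12$.*

*Proof.* The probability of any false declaration is at most $\sum_j3\cdot2^j32^{-j}\delta\le\delta$. By C1, true declarations enclose $\theta$.

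Choose grid points $x_-\in[\theta-b,\theta-b/2]$ and $x_+\in[\theta+b/2,\theta+b]$. Let $j_0$ be the first stage which includes both and has $|M(x_\pm)|>2^{1-j_0}$. For $j\ge j_0$, stage $j+1$ is reached with probability at most $2\cdot32^{-j}$. Stage $j$ uses $O(8^j(j+\log(1/\delta)))$ observations. The expected total is therefore $O(8^{j_0}(j_0+\log(1/\delta)))$. Under C3, $2^{j_0}=O(1/b)$. ∎

*Proof of Theorem 1.* Outside the two grid searches the sample size is bounded, because $\hat\alpha\ge d$, $\hat v\le\tau^2$ and $\hat\varepsilon\le1$. So Lemma 2 gives $EN_{d,\gamma}<\infty$.

The function $f_\lambda$ is nondecreasing. If $M(x)\le0$, it follows that
$$Ef_\lambda(Y(x))\le Ef_\lambda(Z(x))\le1 .$$
For $q>2$ the last step uses $(1+t)_+\le1+t+|t|^q$, and for $q=2$ it follows by expanding the square.

Consider the product of those factors of $\Pi^+$ which come from points $x<\theta$. Each point and each parameter of a factor is chosen before the observation is made, so this product is a nonnegative supermartingale starting at one. By Ville's maximal inequality, it reaches $2/\gamma$ with probability at most $\gamma/2$.

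Since $c_i\le c$, this product equals $\Pi^+$ on the event $c+d<\theta$. Hence Step 3 reports a point below $\theta-d$ with probability at most $\gamma/2$. The symmetric argument applies to $\Pi^-$.

The estimates in Step 4 make a false declaration with probability at most $\sum_j2^{-j-1}\gamma\le\gamma/2$. The final search errs with probability at most $\gamma/2$. These four bounds add to $2\gamma$. ∎

**Lemma 3.** *Assume C2–C4, and let $d\to0$. Suppose that $(t+o(1))n_0$ observations are taken at $\theta+(u+o(1))d$, and that $\lambda_d\sim a\alpha_1d/v$, where $a,t>0$. Then $\lambda_d\sum Y$ is asymptotically normal with mean $atu$ and variance $a^2t\rho$, and*
$$\sum\log f_{\lambda_d}(\pm Y)=\pm\lambda_d\sum Y-a^2t/2+o_P(1).$$

*Proof.* Condition C3 gives the limiting mean, and C4 gives Lindeberg's condition. They also give $\max|\lambda_dY|\to0$ and $\lambda_d^2\sum Y^2\to a^2t\rho$ in probability. Now expand the logarithms in (3.2). For $q>2$ the denominators contribute $O(d^{q-2})$, and $\rho=1$. For $q=2$ the quadratic terms add up to $-a^2t(\sigma^2+\tau^2)/(4v)=-a^2t/2$ in the limit. ∎

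*Proof of Theorem 2.* Fix $\gamma$ and $n$, and let $d\to0$.

*Step 1.* By Lemma 2 its expected sample size is $O(d^{-3/2}j_d)=o(d^{-2})$.

By C3 and C4, a mean of $\lceil1/d\rceil$ squared observations converges in probability to $\sigma^2$, uniformly over $|x-\theta|\le b$. So there are $\zeta_d\to0$ such that its error exceeds $\zeta_d$ with probability at most $\frac14$, and Hoeffding's inequality applies to the median. Also, $M(x_0+b)-M(x_0-b)=2\alpha_1b+o(b)$ uniformly over $|x_0-\theta|\le b$.

Thus there is an event $\Omega_d$, determined by Step 1 and of probability at least $1-4e^{-j_d}$, on which $|x_0-\theta|\le b$ and on which $\hat\alpha\to\alpha_1$ and $\hat\sigma^2\to\sigma^2$ uniformly. Given any outcome of Step 1, the later steps use $O(d^{-5})$ observations on average. The complement of $\Omega_d$ therefore contributes $o(1)$ to $EN_{d,\gamma}$. From now on we condition on an arbitrary sequence of outcomes in $\Omega_d$.

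*RM runs and Step 4.* For small $d$ and $0<|x-\theta|\le3b$, the ratio $M(x)/\{\hat\alpha(x-\theta)\}$ lies in $[\frac34,\frac54]$. Hence $a_i=E(z_i-\theta)^2$ satisfies
$$a_{i+1}\le\Big(1-\frac{3}{2(i+2)}\Big)^2a_i+\frac{4\tau^2}{\hat\alpha^2(i+2)^2}\le\frac{i}{i+2}\,a_i+\frac{4\tau^2}{\hat\alpha^2(i+2)^2}.$$
Multiplying by $(i+1)(i+2)$ and summing gives $a_{i+1}\le2d/i^2+4\tau^2/(\hat\alpha^2i)$. So the result $z$ of a run has $E(z-\theta)^2\le d^2/32$ for small $d$.

With probability at least $\frac78$, therefore, $|z-\theta|\le d/2$, and then $\pm M(z\pm d)\ge3\hat\alpha d/8$. Each round of Step 4 thus stops with probability at least $\frac34$. Given that Step 4 is entered, its expected sample size is at most

$$\sum_{j\ge1}4^{1-j}\,\frac{C\tau^2(\ell+j)}{(\alpha_1d)^2}+4^{-j_d}O(d^{-4})\le\frac{C\tau^2\ell}{(\alpha_1d)^2} \tag{4.5}$$

for small $d$.

*The limit of Steps 2 and 3.* Measure positions from $\theta$ in units of $d$, and sample sizes in units of $n_0$. Put

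$$\varepsilon=\Big(\frac{\rho}{12\ell}\Big)^{1/3},\qquad T_0=12\ell\varepsilon=\frac{\rho}{\varepsilon^2},\qquad\Lambda=\varepsilon T_0=(12\rho^2\ell)^{1/3}. \tag{4.6}$$

Imagine that all permitted groups in Step 3 are drawn, whether or not they are used. The number of groups is then fixed. The position of $x^{(0)}$ is tight. All later positions, and $\hat e$, are continuous functions of it and of the earlier normalized group sums. Applying Lemma 3 conditionally, one group at a time and along subsequences, gives the following joint limit, which does not involve $x^{(0)}$.

The positions of $\theta_i$ and $c_i$ become $\varepsilon W(p_i)/p_i$ and $\varepsilon G_i$. Write $e=\varepsilon G$ and $\xi=\varepsilon W(n)/n$. The initial value of $\log\Pi^+$ becomes $S=nT_0/2+S'$, where
$$S'=\Lambda\sum_{i=1}^k\Delta p_iG_{i-1}-\Lambda\{W(n)-W(p_0)\}-p_0T_0/2 .$$
Given Step 2, the logarithms of the two products become normal random walks whose steps have variance at most $2$.

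These walks hit the level $\ell$ exactly with probability zero, and the normalized sample size is bounded. So the mean normalized sample size of the groups, and the probability of entering Step 4, converge to their values in this limit.

Since $p_0\le1/\ell$, (4.2) gives
$$\|e\|_4+\|\xi\|_4\le C_n\varepsilon,\qquad\|S'\|_4\le C_n\ell^{1/3},\qquad\|S\|_4\le C_n\ell^{2/3}.$$
The event $\Omega=\{|e|\le\frac18,\ |\xi|\le\frac18,\ |S|\le\ell\}$ therefore fails with probability at most $C_n\ell^{-4/3}$. Its complement contributes at most $C_n$ to the mean sample size.

On $\Omega$ we have $\hat e=e-\xi$, and by Lemma 3 the walks have drifts
$$\mu_\pm=(1\pm\hat e)(1\pm e)-\tfrac12(1\pm\hat e)^2=\tfrac12\{(1\pm e)^2-\xi^2\}\ge\tfrac38 .$$
After $\lceil8\ell\rceil$ steps each walk has mean at least $2\ell$. By Chebyshev's inequality, Step 4 is entered with limiting probability at most $C_n/\ell$.

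Lorden [11] proved that a random walk with steps distributed as $X$, where $EX>0$, has expected overshoot at most $EX_+^2/EX$ over any nonnegative level. By this and Wald's identity, the conditional mean sample size on $\Omega$ is at most

$$nT_0+\frac{\ell-S}{\mu_+}+\frac{\ell}{\mu_-}+C. \tag{4.7}$$

On $\Omega$, Taylor expansion gives
$$\frac1{\mu_+}+\frac1{\mu_-}=4+12e^2+4\xi^2+O(e^4+\xi^4),$$
$$nT_0-\frac{S}{\mu_+}=2n\Lambda G-2S'+O\big(nT_0(e^2+\xi^2)+|S'|(|e|+|\xi|)\big).$$
The remainders contribute at most $C_n$ to the expectation of (4.7). By Hölder's inequality, the expectation of $|2n\Lambda G-2S'|$ over the complement of $\Omega$ is also at most $C_n$. Furthermore,
$$E(2n\Lambda G-2S')\le2\Lambda\,E\sum_{i=1}^k\Delta p_i(G-G_{i-1})+C_n,\qquad\ell\,E(12e^2+4\xi^2)=\Lambda\Big(EG^2+\frac1{3n}\Big).$$
The limiting mean sample size of the groups is thus at most
$$4\ell+2\Lambda\Big(\mathcal R_{n,K}+\frac1{6n}\Big)+C_n .$$

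*Conclusion.* We have $2v\Lambda=(96v\sigma^4\ell)^{1/3}$, $\ell=L+\log2$ and $\sigma^2\le v\le\tau^2$. Add the RM run of Step 2, and add (4.5) multiplied by $C_n/\ell$. Lemma 1 then yields
$$\limsup_{d\to0}\alpha_1^2d^2EN_{d,\gamma}\le4vL+\kappa(96v\sigma^4L)^{1/3}+\tau^2(\delta_nL^{1/3}+C_n),$$
where the numbers $\delta_n\ge0$ depend only on $n$ and tend to zero. Choose $n\le\ell$ to minimize $\delta_nL^{1/3}+C_n$, and let $r(\gamma)$ be the minimum. Then $r(\gamma)=o(L^{1/3})$. ∎

## 5. Proofs of Theorems 3 and 4

The lower bounds start from the usual change of measure of sequential analysis. The alternatives flatten $M$ on a short interval next to $\theta$. Write $P_x$ for the law of $Y(x)$.

**Lemma 4.** *Assume the conditions of Theorem 3, and let $\delta>0$. For all small $d$ and all $x=\theta+ud$ with $0<|u|\le3$, there are a law $Q_x$ with mean zero and a function $k_x$, both measurable in $x$, such that $Q_x\ge\exp(-k_x)P_x$ and*
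$$|k_x|\le\tfrac12,\qquad Ek_x(Y(x))\le\frac{(1+\delta)u^2}{2n_0},\qquad\operatorname{Var}k_x(Y(x))\le\frac{20}{n_0}.$$
*The $q$-th absolute moments of the $Q_x$ have supremum less than $\tau^q$.*

*Proof.* Take $w=0$ if $q>2$, and take $w$ slightly less than $\tau^2-\sigma^2$ if $q=2$. Then $V=2\sigma^2+w$ is as close to $2v$ as desired.

Let $\psi$ be $Z1_{\{|Z|\le B\}}$ minus its mean, where $Z=Z(x)$, and let $\sigma_B^2=E\psi Z\ge E\psi^2$. By C4, a large fixed $B$ makes $\sigma_B^2$ as close to $\sigma^2$ as desired for all $x$ near $\theta$. With $\Delta=M(x)$, put
$$t=\frac{2\sigma^2\Delta}{V\sigma_B^2},\qquad p=\frac{w\Delta^2}{V^2},\qquad k_x=-\log\{(1-p)(1-t\psi)\}.$$
Let $Q_x$ be $\exp(-k_x)P_x$ plus a mass $p$ at the point $-(1-p)V/\Delta$. For small $d$ this is a probability law. Its mean is
$$(1-p)(\Delta-2\sigma^2\Delta/V-w\Delta/V)=0 .$$
Its $q$-th absolute moment is at most $\sup_xE|Z(x)|^q+o(1)$ if $q>2$, and at most $\sigma^2+w+o(1)$ if $q=2$.

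Finally, $k_x=O(|\Delta|)$, and
$$Ek_x\le\frac{(w+2\sigma^4/\sigma_B^2)\Delta^2}{V^2}+O(|\Delta|^3),\qquad\operatorname{Var}k_x\le\frac{4\sigma^4\Delta^2}{V^2\sigma_B^2}+O(|\Delta|^3).$$
By C3, $\Delta^2=(1+o(1))vu^2/n_0$ uniformly. The stated bounds follow. ∎

The next lemma charges a rule both for poor centering and for observations away from its final endpoints. For a rule with points $x_i$, put $T=N/n_0$ and $u_i=(x_i-\theta)/d$. Let $e$ be $(\hat\theta-\theta)/d$ truncated to $[-1,1]$. Let $R^\pm$ be the least multiple of $1/\lceil L\rceil$ which exceeds $1\pm e$. Each of $R^\pm$ takes at most $3\lceil L\rceil$ values, all in $(0,3]$.

Put $\omega(r)=\max(r,\frac12)^{-2}$ and $\omega^\pm=\omega(R^\pm)$. The function $\omega$ is bounded by $4$ and is 16-Lipschitz. Let $\varphi(u)=\omega^\pm u^2$ if $0<\pm u\le R^\pm$, and $\varphi(u)=0$ otherwise, so that $0\le\varphi\le1$. Define
$$D=\frac1{n_0}\sum_{i\le N}\{1-\varphi(u_i)\},\qquad g(e)=\omega(1+e)+\omega(1-e)-2 .$$
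Then $g(e)\ge2e^2$ on $[-1,1]$, and $g(e)\sim6e^2$ as $e\to0$.

**Lemma 5.** *Assume the conditions of Theorem 3, and let $0<\eta<1$. If $d$ is below a bound depending only on the model and on $\gamma$, then every valid rule with $ET\le5L$ satisfies*

$$ET\ge4L+(1-\eta)E[2Lg(e)+D]-C_\eta\log(L+2), \tag{5.1}$$

$$P(T\le L^{3/4})\le CL^{-1/4}. \tag{5.2}$$

*Proof.* Use Lemma 4 with $\delta=1/L$. Write $k_i$ for $k_{x_i}$ evaluated at the $i$-th observation, and $\bar k_i$ for its conditional mean. For $0\le r\le3$ define
$$H_r^\pm=\sum_{i\le N}k_i1_{\{0<\pm u_i\le r\}},\qquad V_r^\pm=\sum_{i\le N}(k_i-\bar k_i)1_{\{r<\pm u_i\le3\}},\qquad O_r^\pm=\frac1{n_0}\sum_{i\le N}1_{\{r<\pm u_i\le3\}}.$$
When the subscript is omitted, it is understood to be $R^\pm$.

Let $Q^r$ be the model in which $P_x$ is replaced by $Q_x$ for $\theta<x\le\theta+rd$. Subtract an independent Bernoulli variable of mean $\pi$ from each observation at a point $x\le\theta+rd$. For small $\pi>0$, the resulting model satisfies C2, and it satisfies C1 with root $\theta+rd$. Its first $i$ observations can be coupled to agree with those of $Q^r$, except with probability $i\pi$. Letting $\pi\to0$ and then $i\to\infty$, we obtain from validity
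$$Q^r(N<\infty,\ \hat\theta+d<\theta+rd)\le2\gamma .$$
Since $Q_x\ge\exp(-k_x)P_x$, it follows for $s\ge0$ that

$$P(\hat\theta+d<\theta+rd,\ H_r^+<L-s)\le2\exp(-s),\qquad P(H_r^+<-s)\le\exp(-s). \tag{5.3}$$

The mirror-image bounds hold for $H_r^-$.

Let $I$ be the indicator of $|\hat\theta-\theta|\le d$. When $I=1$ we have $\hat\theta+d<\theta+R^+d$, and similarly on the other side. Summing (5.3) over the possible values of $R^\pm$ and integrating in $s$ gives $E(LI-H^\pm)_+\le C\log(L+2)$. Also $|\omega^\pm-\omega(1\pm e)|\le16/L$ and $LP(I=0)\le2\gamma L\le1$. Therefore

$$2E\sum_\pm\omega^\pm H^\pm\ge4L+2L\,Eg(e)-C\log(L+2). \tag{5.4}$$

In the other direction, the bound on $\bar k_i$ gives

$$2\sum_\pm\omega^\pm H^\pm\le(1+1/L)(T-D)+2\sum_\pm\omega^\pm(V_0^\pm-V^\pm). \tag{5.5}$$

By optional stopping, $EV_0^\pm=0$ and $E(V_0^\pm)^2\le20ET\le100L$. Since $|\omega^\pm-1|\le16(|e|+1/L)$, the Cauchy–Schwarz inequality gives
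$$2E\sum_\pm\omega^\pm V_0^\pm\le CL^{1/2}(\|e\|_2+1/L)\le2\eta L\,Eg(e)+C_\eta .$$

Next take $a=\eta/160$. The inequality $\exp(y)\le1+y+y^2$ for $|y|\le1$ shows that $\exp(-aV_r^\pm-20a^2O_r^\pm)$ is a stopped nonnegative supermartingale for each fixed $r$. Its mean is therefore at most one. A union bound over the values of $R^\pm$ gives
$$E(-V^\pm-20aO^\pm)_+\le C_\eta\log(L+2).$$
Because $O^++O^-\le D$, it follows that
$$-2E\sum_\pm\omega^\pm V^\pm\le\eta\,ED+C_\eta\log(L+2).$$
Inserting these two bounds in (5.5) and comparing with (5.4) proves (5.1).

By (5.3) with $r=3$, we have $P(H_3^+<L/2)\le2\gamma+2\exp(-L/2)$. If the sum $H_3^+$ is cut off after $n_0L^{3/4}$ observations, its positive part has mean at most $CL^{3/4}$, by Lemma 4. Markov's inequality now gives (5.2). ∎

*Proof of Theorem 3.* For small $d$, either $ET>5L$ or (5.1) holds with $\eta=\frac12$. Both $g$ and $D$ are nonnegative. ∎

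Step 2 of our procedure samples on one side only, whereas a general rule may move between the two sides. The following reflection argument shows that nothing is gained by doing so. Its last step splits a monotone control into stopping problems, one for each level. That device is familiar from singular control; see Karatzas and Shreve [9].

**Lemma 6.** *Let $h_1,\dots,h_{m+1}=h$ be a square integrable $n$-chain for $(\mathcal F_j)$, and let $c$ be $\mathcal F_{m+1}$-measurable. For $j\le m$, let $s_j\in\{-1,1\}$ and $z_j$ be $\mathcal F_j$-measurable, with $s_j(c-z_j)\ge0$ almost surely. Then*

$$E\Big[\frac{(c-h)^2}{2}+\frac1n\sum_{j=1}^ms_j(c-z_j)\Big]\ge\kappa_n. \tag{5.6}$$

*Proof.* Assume that the left side is finite, and let $c_j=E(c\mid\mathcal F_j)$. For $j\le m$ put
$$X_j=\min_{i\le j}s_i(c_j-z_i)\ge0,$$
and let $\chi_j$ be the sign $s_i$ at the first minimizing index. Put $X_{m+1}=0$. Then

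$$X_{j+1}\le X_j+\chi_j(c_{j+1}-c_j)\qquad(1\le j\le m). \tag{5.7}$$

Define $\tilde c_j$ and $\tilde h_j$ by starting at $c_1$ and $h_1$ and multiplying the increments from $j$ to $j+1$ by $\chi_j$. Write $\tilde c$ and $\tilde h$ for the terminal values. By symmetry of the normal law, $(\tilde h_j)$ is an $n$-chain. By orthogonality of martingale increments, $E(\tilde c-\tilde h)^2=E(c-h)^2$.

By (5.7), the adapted sequence $a_j=\tilde c_j-X_j$ is nondecreasing, and $a_{m+1}=\tilde c$. Moreover,
$$E(\tilde c-a_j)=EX_j\le Es_j(c-z_j).$$

For real $y$, let $J(y)$ be the first $j$ with $a_j>y$, and let $J(y)=\infty$ if there is none. This is a stopping index for the $n$-chain $(\tilde h_j-y)$. The integral over $y$ of its loss (4.1) is
$$\frac1n\sum_{j=1}^m(\tilde c-a_j)+\frac{(\tilde c-\tilde h)^2}{2}.$$
The expectation of this quantity is at most the left side of (5.6). On conditioning on $\mathcal F_1$ and using translation invariance of Lebesgue measure, we see that it is at least $\kappa_n$. ∎

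*Proof of Theorem 4.* Define $\varepsilon$, $T_0$ and $\Lambda$ by (4.6), with $L$ in place of $\ell$. Suppose that the theorem fails for some $\kappa'<\kappa$ along a sequence $\gamma\to0$. For each such $\gamma$ there are then a measurable set $\Theta$ of positive measure and a sequence of values $d\to0$ along which
$$E_\theta T\le4L+2\Lambda\kappa'\qquad\text{for all }\theta\in\Theta .$$
For small $\gamma$ the right side is at most $5L$. Let $\theta^*$ be a density point of $\Theta$.

Fix $n$ and $\eta\in(0,1)$. Make the root random by setting $\theta=\theta^*+\varepsilon dh$, where $h$ is centered normal with variance $n/\eta$. By translation, the bound on $d$ in Lemma 5 is the same for all $\theta$. For each $\gamma$, choose $d$ in its sequence so small that Lemma 5 applies, $P(\theta\in\Theta)\ge1-\gamma$, and $n_1=n_0T_0\ge1/\gamma$. All limits below are taken as $\gamma\to0$.

Continue sampling at $\theta^*$ after time $N$. From each observation, subtract the known quantity $\alpha_1(x_i-\theta^*)$. What remains is $-\alpha_1\varepsilon dh$ plus an independent normal error. Each observation therefore adds $1/n_1$ to the posterior precision of $h$, wherever it is taken.

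Put $i_0=0$ and $i_j=\lceil(j-\eta)n_1/n\rceil$ for $1\le j\le m$. Let $h_j$ be the posterior mean of $h$ after $i_j$ observations, and let $h_{m+1}=h$. The posterior precision at time $i_j$ tends to $t_j$. The increment $h_{j+1}-h_j$ is centered normal and independent of the history up to that time.

Choose $I_j$ uniformly from $\{i_{j-1}+1,\dots,i_j\}$, independently of everything else. Let $s_j=1$ if $x_{I_j}\ge\theta^*$, and $s_j=-1$ otherwise. Define
$$z_j=\frac{x_{I_j}-\theta^*-s_jd}{\varepsilon d},\qquad c=\frac{\hat\theta-\theta^*}{\varepsilon d},\qquad\psi_j=\frac{1-\varphi(u_{I_j})}{2\varepsilon}\,1_{\{I_j\le N\}} .$$
If $N=\infty$, which has vanishing probability, take $\hat\theta=\theta^*$. Averaging over the $I_j$ gives
$$E_\theta D\ge2\Lambda\sum_{j=1}^m\frac{i_j-i_{j-1}}{n_1}\,E_\theta\psi_j .$$
Since $\Lambda=12L\varepsilon^2$, (5.1) yields

$$E\Big[\frac{g(e)}{12\varepsilon^2}+\sum_{j=1}^m\frac{i_j-i_{j-1}}{n_1}\,\psi_j\,;\ \theta\in\Theta\Big]\le\frac{\kappa'}{1-\eta}+o(1). \tag{5.8}$$

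Each weight $(i_j-i_{j-1})/n_1$ has a limit which is at least $(1-\eta)/n$.

It follows that $e/\varepsilon$ and the $\psi_j$ are tight. So $e=\varepsilon(c-h)$ with probability tending to one, and
$$g(e)/(12\varepsilon^2)=\tfrac12(c-h)^2+o_P(1).$$
Since $i_m/n_0=O(L^{2/3})$, (5.2) gives $P(N\ge i_m)\to1$. With probability tending to one, then, $\varphi(u_{I_j})=1-2\varepsilon\psi_j>0$, and so
$$u_{I_j}=\pm R^\pm(1-2\varepsilon\psi_j)^{1/2}=\pm1+e\mp\varepsilon\psi_j+o_P(\varepsilon).$$
Here we used $R^\pm=1\pm e+O(1/L)$ and $1/L=o(\varepsilon)$. Now $(x_{I_j}-\theta^*)/d=u_{I_j}+\varepsilon h$. Hence the sign in the last display is $s_j$ with probability tending to one, and

$$s_j(c-z_j)=\psi_j+o_P(1). \tag{5.9}$$

The vector formed by $c$ and all the $h_j$, $s_j$ and $z_j$ is therefore tight. Pass to a limit in distribution along a subsequence. In the limit, let $\mathcal F_j$ be generated by $(h_i,s_i,z_i)_{i\le j}$ for $j\le m$, and let $\mathcal F_{m+1}$ be generated by the whole vector.

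Independence is preserved under weak limits, so $(h_j)$ is an $n$-chain for this filtration. By (5.9), $s_j(c-z_j)\ge0$ almost surely. Fatou's lemma, (5.8) and Lemma 6 now give
$$\kappa_n\le\kappa'/(1-\eta)^2 .$$
Let $\eta\to0$ and $n\to\infty$. By Lemma 1 we obtain $\kappa\le\kappa'$, a contradiction. ∎

## 6. Two Comparisons

Sielken's rule, with gains $A/n$ and $2A\alpha_1>1$, takes two observations at each step. By Theorem 1 of [17], its total number of observations is asymptotic to
$$\frac{2K_\gamma^2A^2\sigma^2}{(2A\alpha_1-1)d^2},$$
where $K_\gamma$ is the upper $\gamma$-point of the standard normal law and $K_\gamma^2\sim2L$. Suppose that his conditions hold, and that C2 holds with $q>2$. Let $d\to0$ and then $\gamma\to0$. By Theorem 2, the ratio of $EN_{d,\gamma}$ to the quantity above has upper limit at most $(2A\alpha_1-1)/(A\alpha_1)^2$. This bound is less than one unless $A$ equals the unknown $1/\alpha_1$, when it is one. In this limit, guaranteed coverage thus costs no more observations than Sielken's asymptotic coverage.

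An asymptotic interval based on an efficient procedure, such as Venter's [19], needs only about $K_\gamma^2\sigma^2/(\alpha_1d)^2$ observations. Theorem 3 shows, under its conditions, that no valid rule attains this when $\gamma$ is small.

The second comparison is with a rule which has guessed the root. Omit Step 2, set $c=0$ and $\hat e=0$, and start $\Pi^+$ at one. The proof of Theorem 1 shows that this rule is valid. If $\theta=0$ and C1–C4 hold, the proof of Theorem 2 applies with $e=\xi=S=0$, and gives
$$\limsup_{d\to0}\alpha_1^2d^2EN\le4vL+C\tau^2 .$$
So the exceptional set in Theorem 4 cannot be removed, and the term $\kappa(96v\sigma^4L)^{1/3}$ is the cost of not knowing in advance where the interval should be placed.
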